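# Optimal Learning under Robustness: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Epstein and Ji study a time-consistent maxmin agent who pays to observe a Brownian signal whose drift takes one of two values, holds an interval of priors, and eventually chooses one of two ambiguous actions or an unambiguous default. Their main theorem gives the optimal stopping rule under either of two restrictions on payoffs. We give a short proof that needs neither restriction. Itô's formula reduces the problem to maximizing a function of one variable, and all thresholds come from crossings of monotone curves. For symmetric payoffs the theorem is recovered as stated. When payoffs are asymmetric, the default is dominated and the prior interval is nondegenerate, the stated rule turns out to be suboptimal whenever it calls for sampling. We give the correct thresholds and prove for them a comparison with the Bayesian thresholds that Epstein and Ji conjectured.

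## 1 Introduction

A decision-maker (DM) watches a Brownian motion whose drift is either $\theta_0$ or $\theta_1$. She pays a constant cost per unit of time until she stops and selects an action. Action $a_0$ is best under $\theta_0$, action $a_1$ is best under $\theta_1$, and a default $a_2$ pays the same in both cases. She has an interval of priors and ranks strategies by time-consistent maxmin utility. This is the problem of Epstein and Ji (2022), EJ below. Their main result, Theorem 4.2, describes the optimal rule when (a) payoffs are symmetric, or (b) the default is dominated. (All references to EJ are to the arXiv version of March 2019.)

The first contribution here is a simpler proof. EJ's argument, the only one we know of, begins with a guess of the worst-case measure and of a piecewise value function for each of three cases. Each candidate must be checked against a Hamilton–Jacobi–Bellman inequality, identified with the value of a single-prior problem through results of El Karoui et al. (1997), and then verified again for the maxmin problem. A separate shooting argument produces the thresholds. We replace these steps by one application of Itô's formula to a $C^2$ function, one concave maximization in a single variable, and the intermediate value theorem. No optimal stopping theory is used. The same argument covers all payoffs in EJ's framework, including those satisfying neither (a) nor (b).

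The second contribution is a correction. Part (a) holds as stated, and so does part (b) when payoffs are symmetric. *With asymmetric payoffs and a nondegenerate prior interval, part (b) is false as stated.* The optimal rule has the form that EJ describe, but its thresholds solve different equations. The reason is that the worst-case drift switches where the value function is smallest, and without symmetry this is not where DM is indifferent between $a_0$ and $a_1$. EJ's Ellsberg application is unaffected, while their hypothesis test with unequal losses is affected. For the corrected thresholds we also prove their conjecture that ambiguity moves both Bayesian thresholds inward.

We close the introduction with the sources of the method. The preferences are those of Chen and Epstein (2002), and Cheng and Riedel (2013) treat optimal stopping for such preferences in general. Writing a stopping objective as the expectation of a function of the stopped state, and then maximizing that function pointwise, is the "generalized parking" method of Woodroofe, Lerche and Keener (1994) and Beibel and Lerche (1997). Morris and Strack (2019) similarly express the Bayesian sampling cost as a static cost of posteriors. The function that does this for a single prior is classical (Peskir and Shiryaev 2006, §21).

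The nearest antecedent is Christensen (2013). He solves discounted stopping problems under drift ambiguity by majorizing the reward with $C^2$ functions glued together at their minimum, each paired with a measure whose drift switches there. We borrow that device. His theorems concern discounting and a drift interval of constant width, whereas here there is a running cost and the width depends on the state, so we prove what we need directly. What we add is an explicit family of such functions for the learning problem, together with a monotonicity property that locates every stopping region at once.

Section 2 describes beliefs. Section 3 states the results for EJ's two cases, and §4 states the general theorem behind them. Proofs are in §5.

## 2 Beliefs with learning

The signal is $Z_t=\theta t+\sigma B_t$, where $B$ is a standard Brownian motion, $\sigma>0$, and $\theta\in\{\theta_0,\theta_1\}$ with $\theta_0<\theta_1$. The prior probability of $\theta_1$ ranges over $[\underline m_0,\overline m_0]\subset(0,1)$. We allow the Bayesian case $\underline m_0=\overline m_0$.

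Write $\operatorname{logit} r=\log\frac{r}{1-r}$, and set

$$
\delta=\frac{\operatorname{logit}\overline m_0-\operatorname{logit}\underline m_0}{2},\qquad
Y_t=\frac{\operatorname{logit}\overline m_0+\operatorname{logit}\underline m_0}{2}+\frac{\theta_1-\theta_0}{\sigma^2}\Big(Z_t-\frac{\theta_0+\theta_1}{2}t\Big).\tag{1}
$$

By Bayes' rule, the posteriors at $t$ form the interval with endpoints $\underline m_t=\underline m(Y_t)$ and $\overline m_t=\overline m(Y_t)$, where

$$
\underline m(y)=\frac{1}{1+e^{-(y-\delta)}},\qquad \overline m(y)=\frac{1}{1+e^{-(y+\delta)}}.\tag{2}
$$

Thus $Y$ is the state variable and $\delta\ge 0$ measures ambiguity. Note that $\overline m(-y)=1-\underline m(y)$.

Work on the path space of $Z$, with its filtration $\{\mathcal G_t\}$, and let $P_0$ make $Z/\sigma$ a standard Brownian motion. Call a progressively measurable process $(m_t)$ with $\underline m_t\le m_t\le\overline m_t$ a *selection*. By Girsanov's theorem, each selection determines a measure $P$, equivalent to $P_0$ on every $\mathcal G_t$, under which

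$$dZ_t=[(1-m_t)\theta_0+m_t\theta_1]\,dt+\sigma\,dW_t$$

for a Brownian motion $W$. EJ's set $\mathcal P_0$ of predictive priors consists of all these measures. With $\kappa=(\theta_1-\theta_0)/\sigma$, the state satisfies

$$
dY_t=\kappa^2\big(m_t-\tfrac12\big)\,dt+\kappa\,dW_t\quad\text{under }P.\tag{3}
$$

## 3 Optimal learning

### 3.1 The stopping problem

Action $a_i$ pays $u_{ij}$ under $\theta_j$, for $i,j=0,1$, and $a_2$ pays $u_2$. As in EJ, assume throughout that

$$u_{00}=u_{11}>\max\{u_{01},u_{10},u_2\}.$$

Let $\Delta_0=u_{00}-u_{01}$ and $\Delta_1=u_{11}-u_{10}$. In state $y$, the worst-case expected payoffs of the three actions are

$$
g_0(y)=u_{00}-\Delta_0\overline m(y),\qquad g_1(y)=u_{10}+\Delta_1\underline m(y),\qquad g_2(y)=u_2.\tag{4}
$$

Stopping at $t$ yields $X_t=\max_i g_i(Y_t)$, and sampling costs $c>0$ per unit of time. Let $\Gamma$ be the set of stopping times with $\sup_{P\in\mathcal P_0}E_P\tau<\infty$. DM's problem is

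$$
\sup_{\tau\in\Gamma}\ \inf_{P\in\mathcal P_0}E_P(X_\tau-c\tau).\tag{5}
$$

We call $\tau^*$ *the earliest optimal time* if it attains the supremum and every other maximizer $\tau$ satisfies $\tau\ge\tau^*$ almost surely under each $P\in\mathcal P_0$.

Let $\tilde y$ be the unique state with $g_0(\tilde y)=g_1(\tilde y)$, and put $\underline\pi=\underline m(\tilde y)$ and $\overline\pi=\overline m(\tilde y)$. Following EJ, define $\hat c=2c/\kappa^2$ and, for $0<r<1$,

$$
l(r)=2\operatorname{logit} r-\frac1r+\frac1{1-r},\qquad \tilde l(r)=\operatorname{logit} r+\frac r{1-r}.\tag{6}
$$

Then $l$ is an increasing bijection of $(0,1)$ onto $\mathbb R$, and

$$
l'(r)=\frac1{r^2(1-r)^2},\qquad \tilde l'(r)=r\,l'(r),\qquad l(1-r)=-l(r).\tag{7}
$$

We state stopping rules in terms of posteriors. EJ's equivalent statements in terms of $Z_t$ follow by inverting (1) and (2).

### 3.2 Symmetric payoffs

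EJ's critical values are defined by the following three systems:

$$
l(r_2^R)-l(r_1^R)=\frac{\Delta_1}{\hat c},\qquad \tilde l(r_2^R)-\tilde l(r_1^R)=\frac{u_2-u_{10}}{\hat c};\tag{8}
$$

$$
l(r_2^l)-l(r_1^l)=-\frac{\Delta_0}{\hat c},\qquad \tilde l(r_2^l)-\tilde l(r_1^l)=\frac{u_2-u_{00}}{\hat c};\tag{9}
$$

$$
l(r^R)-l(\underline\pi)=\frac{\Delta_1}{\hat c},\qquad l(r^l)-l(\overline\pi)=-\frac{\Delta_0}{\hat c}.\tag{10}
$$

The next theorem is part (a) of their Theorem 4.2, together with the existence and uniqueness that its statement requires.

**Theorem 3.1.** *Assume $u_{01}=u_{10}$. System (10) has a unique solution. Systems (8) and (9) have unique solutions if $u_2>u_{01}$. Otherwise they have none, and we set $r_1^l=1$.*

*(i) If $r_1^l\le\overline\pi$, the earliest optimal time is $\tau^*=\min\{\tau_0,\tau_1,\tau_2\}$, where*

$$\tau_0=\inf\{t:\overline m_t\le r_2^l\},\qquad \tau_1=\inf\{t:\underline m_t\ge r_2^R\},$$

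$$\tau_2=\inf\{t:\overline m_t\ge r_1^l\text{ and }\underline m_t\le r_1^R\}.$$

*If $\tau^*=\tau_i$, then $a_i$ is the optimal action. If $a_0$ and $a_1$ are indifferent ex ante, then $\tau^*=0$ and $a_2$ is chosen.*

*(ii) If $r_1^l>\overline\pi$, the earliest optimal time is*

$$\tau^*=\inf\{t:\overline m_t\le r^l\text{ or }\underline m_t\ge r^R\}.$$

*The optimal action is $a_0$ in the first event and $a_1$ in the second. The default is never optimal on stopping.*

### 3.3 A robust test of two hypotheses

Now let the default be dominated, so that DM must in effect accept one of the two hypotheses. Consider the following system in $(p,q,\rho^l,\rho^R)\in(0,1)^4$:

$$
\begin{gathered}
\operatorname{logit} q-\operatorname{logit} p=2\delta,\\
l(\rho^R)-l(p)=\Delta_1/\hat c,\qquad l(\rho^l)-l(q)=-\Delta_0/\hat c,\\
u_{10}+\hat c\,[\tilde l(\rho^R)-\tilde l(p)]=u_{00}+\hat c\,[\tilde l(\rho^l)-\tilde l(q)].
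\end{gathered}\tag{11}
$$

**Theorem 3.2.** *Assume $u_2\le\min\{u_{01},u_{10}\}$. Then (11) has a unique solution, and the earliest optimal time is*

$$\tau^*=\inf\{t:\overline m_t\le\rho^l\text{ or }\underline m_t\ge\rho^R\}.$$

*The optimal action is $a_0$ in the first event and $a_1$ in the second. The default is never optimal on stopping.*

Part (b) of EJ's theorem prescribes the same kind of rule, but with thresholds $\tilde r^l<\overline\pi$ and $\tilde r^R>\underline\pi$ that solve their equations (33):

$$
\begin{gathered}
l(\tilde r^R)-l(\underline\pi)=l(\tilde r^l)-l(\overline\pi)+(\Delta_0+\Delta_1)/\hat c,\\
\tilde l(\tilde r^R)-\tilde l(\underline\pi)-\underline\pi\,[l(\tilde r^R)-l(\underline\pi)]
=\tilde l(\tilde r^l)-\tilde l(\overline\pi)-\overline\pi\,[l(\tilde r^l)-l(\overline\pi)].
\end{gathered}\tag{12}
$$

The next result determines exactly when that prescription is right.

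**Theorem 3.3.** *Assume $u_2\le\min\{u_{01},u_{10}\}$ and $\delta>0$. System (12) has exactly one solution with $\tilde r^l<\overline\pi$ and $\tilde r^R>\underline\pi$.*

*(i) If $u_{01}=u_{10}$, then $(\tilde r^l,\tilde r^R)=(\rho^l,\rho^R)$, so EJ's part (b) holds as stated.*

*(ii) If $u_{01}\ne u_{10}$, then*

$$l(\tilde r^R)-l(\tilde r^l)<l(\rho^R)-l(\rho^l).$$

*The rule $\tilde\tau=\inf\{t:\overline m_t\le\tilde r^l\text{ or }\underline m_t\ge\tilde r^R\}$ then fails to be optimal whenever $\tilde\tau>0$. In particular, it fails under ex ante indifference between $a_0$ and $a_1$.*

For example, take $u_{00}=u_{11}=3$, $u_{01}=2$, $u_{10}=1$, $u_2=0$ and $[\underline m_0,\overline m_0]=[\frac35,\frac45]$. Both $a_0$ and $a_1$ are worth $\frac{11}5$ ex ante, so $\tilde\tau$ is suboptimal for every $c$ and $\sigma$.

At $\delta=0$, Theorem 3.2 gives the classical Bayesian thresholds $\rho_B^l$ and $\rho_B^R$. EJ show for symmetric payoffs that ambiguity moves both inward, and after their Theorem 3.3 they conjecture that symmetry is unnecessary. For the correct thresholds this is so.

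**Corollary 3.4.** *Assume $u_2\le\min\{u_{01},u_{10}\}$. Then $\rho^l$ is strictly increasing and $\rho^R$ is strictly decreasing in $\delta\ge 0$. In particular, $\rho_B^l<\rho^l$ and $\rho^R<\rho_B^R$ when $\delta>0$.*

## 4 A theorem for all payoffs

We now impose neither symmetry nor dominance of the default. For $s\in\mathbb R$, define states $b_0(s)$, $b_1(s)$ and $b_2(s)$ by

$$
\begin{aligned}
l\big(\overline m(b_0(s))\big)&=l\big(\overline m(s)\big)-\Delta_0/\hat c,\\
l\big(\underline m(b_1(s))\big)&=l\big(\underline m(s)\big)+\Delta_1/\hat c,\\
b_2(s)&=s,
\end{aligned}\tag{13}
$$

and define payoff levels

$$
\begin{aligned}
A_0(s)&=u_{00}+\hat c\,\big[\tilde l(\overline m(b_0(s)))-\tilde l(\overline m(s))\big],\\
A_1(s)&=u_{10}+\hat c\,\big[\tilde l(\underline m(b_1(s)))-\tilde l(\underline m(s))\big],\\
A_2(s)&=u_2.
\end{aligned}\tag{14}
$$

**Lemma 4.1.** *Each $b_i$ is an increasing bijection of $\mathbb R$, and $b_0<b_2<b_1$. As $s$ runs over $\mathbb R$, $A_0$ falls continuously and strictly from $u_{00}$ to $u_{01}$, while $A_1$ rises continuously and strictly from $u_{10}$ to $u_{11}$.*

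Hence $A_0$ and $A_1$ cross at a unique point $s^*$, at a height $u^*>\max\{u_{01},u_{10}\}$. There are two cases.

- If $u_2\ge u^*$, there are unique $s_0\le s^*\le s_1$ with $A_0(s_0)=u_2=A_1(s_1)$. Put $S_2=[s_0,s_1]$.
- If $u_2<u^*$, put $s_0=s_1=s^*$ and $S_2=\varnothing$.

In both cases, let

$$S_0=(-\infty,b_0(s_0)],\qquad S_1=[b_1(s_1),\infty),\qquad S=S_0\cup S_1\cup S_2.$$

**Theorem 4.2.** *For all payoffs as in §3.1 and all $\delta\ge0$, the earliest optimal time for (5) is*

$$\tau^*=\inf\{t\ge0:Y_t\in S\}.$$

*On $S_i$, the unique optimal action is $a_i$.*

The idea of the proof is as follows. For each $s$, suppose that nature pushes the state toward $s$ as hard as she can. The expected sampling cost then equals the expected increase of an explicit function $H_s(Y)$, and under any other measure it is no larger than that increase. DM therefore wants to stop at a maximizer of $\max_i g_i-H_s$. For action $a_i$ the maximizer is $b_i(s)$ and the maximum is $A_i(s)$. It remains to choose $s$ so that the initial state is a maximizer or lies between two of them.

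## 5 Proofs

### 5.1 Proof of Theorem 4.2

For $r,p\in(0,1)$, let

$$
D(r,p)=\int_p^r[l(\xi)-l(p)]\,d\xi=r\,[l(r)-l(p)]-[\tilde l(r)-\tilde l(p)].\tag{15}
$$

The second equality follows from $\tilde l'=rl'$. Fix $s\in\mathbb R$ and define

$$
m^s(y)=\begin{cases}\overline m(y),&y<s,\\ \underline m(y),&y\ge s,\end{cases}
\qquad
H_s(y)=\begin{cases}\hat c\,D(\overline m(y),\overline m(s)),&y<s,\\ \hat c\,D(\underline m(y),\underline m(s)),&y\ge s.\end{cases}
$$

Let $P^s\in\mathcal P_0$ be the measure given by the selection $m^s(Y_t)$.

**Lemma 5.1.** *If $P\in\mathcal P_0$ and $\tau$ is a stopping time with $E_P\tau<\infty$, then*

$$
c\,E_P\tau\le E_PH_s(Y_\tau)-H_s(Y_0),\tag{16}
$$

*with equality if $P=P^s$.*

*Proof.* Let $m$ stand for $\overline m$ to the left of $s$ and for $\underline m$ to the right. Since $m'=m(1-m)$, (7) gives on each side

$$
H_s'=\hat c\,[l(m)-l(m(s))]\,m(1-m),\qquad H_s''=\hat c+(1-2m)H_s'.
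$$

From both sides, $(H_s,H_s',H_s'')$ tends to $(0,0,\hat c)$ at $s$. So $H_s$ is $C^2$. Also, $H_s'(y)$ has the sign of $y-s$, and it is bounded because $r(1-r)l(r)$ is bounded. By (3), Itô's formula and $\kappa^2\hat c/2=c$,

$$
dH_s(Y_t)=\Big[c+\kappa^2\big(m_t-m^s(Y_t)\big)H_s'(Y_t)\Big]dt+\kappa H_s'(Y_t)\,dW_t .
$$

The product $(m_t-m^s(Y_t))H_s'(Y_t)$ is nonnegative, since both factors are nonnegative when $Y_t\ge s$ and nonpositive when $Y_t<s$. It vanishes under $P^s$. Integrate up to $\tau$ and take expectations. The stochastic integral has mean zero because $H_s'$ is bounded and $E_P\tau<\infty$. ∎

**Lemma 5.2.** *For $i=0,1,2$ and all $y$, we have $g_i(y)-H_s(y)\le A_i(s)$, with equality if and only if $y=b_i(s)$.*

*Proof.* For $i=2$, this says that $H_s$ has its unique minimum, zero, at $s$.

For $i=1$, the function $g_1-H_s$ is strictly increasing on $(-\infty,s]$. On $[s,\infty)$, with $r=\underline m(y)$ and $p=\underline m(s)$, it equals

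$$u_{10}+\Delta_1r-\hat c\,D(r,p).$$

The derivative in $r$ is $\Delta_1-\hat c\,[l(r)-l(p)]$. It is strictly decreasing and vanishes exactly at $y=b_1(s)$. At that point, (15) shows that the value is $A_1(s)$.

For $i=0$, the function $g_0-H_s$ is strictly decreasing on $[s,\infty)$. On $(-\infty,s]$ it equals $u_{00}-\Delta_0r-\hat c\,D(r,q)$, with $r=\overline m(y)$ and $q=\overline m(s)$, and the same calculation applies. ∎

We can now prove the theorem. Let $A(s)=\max_iA_i(s)$. Call $i$ *active* at $s$ if $A_i(s)=A(s)$, and put

$$K_s=\{b_i(s):i\text{ is active at }s\}.$$

By Lemma 5.2,

$$
\max_i g_i(y)\le A(s)+H_s(y),\quad\text{with equality if and only if }y\in K_s.\tag{17}
$$

By Lemma 4.1, $0$ is active exactly when $s\le s_0$, $1$ exactly when $s\ge s_1$, and $2$ exactly when $s\in S_2$. Hence

$$S_i=\{b_i(s):i\text{ is active at }s\},\qquad S=\bigcup_sK_s.$$

If $y=b_i(s)$ with $i$ active, then $y\neq b_j(s)$ for $j\ne i$, so Lemma 5.2 gives $g_i(y)=A(s)+H_s(y)>g_j(y)$. This proves the assertion about actions.

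Next choose $s$ so that $Y_{\tau^*}\in K_s$. If $Y_0\in S$, take any $s$ with $Y_0\in K_s$. Otherwise $Y_0$ lies in one of the following gaps, and $\tau^*$ is the exit time from that gap:

- $(b_0(s_0),s_0)$ or $(s_1,b_1(s_1))$, if $u_2\ge u^*$;
- $(b_0(s^*),b_1(s^*))$, if $u_2<u^*$.

Take $s=s_0$, $s_1$ or $s^*$, respectively. Then both endpoints of the gap belong to $K_s$. Applying (16) to $\tau^*\wedge t$ and letting $t\to\infty$ bounds $cE_P\tau^*$ by the maximum of $H_s$ on the closed gap, for every $P\in\mathcal P_0$. Thus $\tau^*\in\Gamma$.

For every $\tau\in\Gamma$ and $P\in\mathcal P_0$, (16) and (17) now give

$$
E_{P^s}(X_\tau-c\tau)\ \le\ A(s)+H_s(Y_0)\ \le\ E_P(X_{\tau^*}-c\tau^*).\tag{18}
$$

The left inequality uses equality in (16), and the right one uses equality in (17). So $(\tau^*,P^s)$ is a saddle point, and $\tau^*$ is optimal.

Finally, any optimal $\tau$ must make the left inequality in (18) an equality. By (17),

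$$
Y_\tau\in K_s\qquad P^s\text{-almost surely}.\tag{19}
$$

Since $K_s\subset S$, each event $\{\tau\le t<\tau^*\}$ is $P^s$-null. It belongs to $\mathcal G_t$, so it is null under every $P\in\mathcal P_0$. Taking the union over rational $t$ gives $\tau\ge\tau^*$. ∎

**Remark 5.3.** The left inequality in (18) holds for every $s$. The value of (5) is therefore $\min_s\,[A(s)+H_s(Y_0)]$.

### 5.2 Proof of Lemma 4.1

The claims about the $b_i$ follow from (13), because $l\circ\underline m$ and $l\circ\overline m$ are increasing bijections of $\mathbb R$. Since $d\tilde l=r\,dl$, a change of variable in (14) gives

$$
\begin{aligned}
A_0(s)&=u_{00}-\int_0^{\Delta_0}l^{-1}\big(l(\overline m(s))-\xi/\hat c\big)\,d\xi,\\
A_1(s)&=u_{10}+\int_0^{\Delta_1}l^{-1}\big(l(\underline m(s))+\xi/\hat c\big)\,d\xi.
\end{aligned}\tag{20}
$$

Each integrand rises continuously and strictly from $0$ to $1$ as $s$ runs over $\mathbb R$. Bounded convergence completes the proof. ∎

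### 5.3 Proofs for the special cases

**Proof of Theorem 3.1.** Write $r_1^R=\underline m(s)$. Then (8) says that $r_2^R=\underline m(b_1(s))$ and $A_1(s)=u_2$. Likewise, with $r_1^l=\overline m(s)$, (9) says that $r_2^l=\overline m(b_0(s))$ and $A_0(s)=u_2$. The claims about solutions follow from Lemma 4.1 and, for (10), from the bijectivity of $l$.

Symmetry and $\overline m(-s)=1-\underline m(s)$ give $\tilde y=0$. Combined with (20) and $l^{-1}(-x)=1-l^{-1}(x)$, they also give $A_0(-s)=A_1(s)$. Hence $s^*=0$, and (10) says that $r^l=\overline m(b_0(s^*))$ and $r^R=\underline m(b_1(s^*))$.

Because $A_0$ is strictly decreasing, $r_1^l\le\overline\pi$ holds if and only if $u_2\ge A_0(0)=u^*$. Thus (i) and (ii) are the two cases of Theorem 4.2. In (i), $\tau_i$ is the entry time of $S_i$, and ex ante indifference means that $Y_0=0\in S_2$. ∎

**Proof of Theorem 3.2.** The first line of (11) says that $p=\underline m(s)$ and $q=\overline m(s)$ for some $s$. The second says that $\rho^R=\underline m(b_1(s))$ and $\rho^l=\overline m(b_0(s))$. The third says that $A_1(s)=A_0(s)$, that is, $s=s^*$. Since $u_2\le\min\{u_{01},u_{10}\}<u^*$, Theorem 4.2 applies with $S_2=\varnothing$. ∎

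Only the comparison with (12) and the corollary remain. Neither is used in deriving the optimal rule.

**Proof of Theorem 3.3.** Put $\alpha=l(\tilde r^R)-l(\underline\pi)$ and $\beta=l(\overline\pi)-l(\tilde r^l)$. The side conditions are $\alpha,\beta>0$, and by (15) system (12) reads

$$
\alpha+\beta=(\Delta_0+\Delta_1)/\hat c,\qquad D(\underline\pi,\tilde r^R)=D(\overline\pi,\tilde r^l).
$$

We have $\partial D(r,p)/\partial p=(p-r)l'(p)$. So the two sides of the second equation increase continuously and strictly from zero with $\alpha$ and $\beta$, respectively. There is therefore exactly one solution.

(i) Under symmetry $s^*=\tilde y=0$, so $(\rho^l,\rho^R)$ is the solution of (10). It has $\alpha=\beta=\Delta_0/\hat c$. Also $\overline\pi=1-\underline\pi$ and $\rho^l=1-\rho^R$. Since $D(1-r,1-p)=D(r,p)$, this pair solves (12).

(ii) We first show that $|s^*|<|\tilde y|$. Define

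$$
\begin{aligned}
F(q,\Delta)&=\min_{0<r<q}\,[\Delta r+\hat c\,D(r,q)]\\
&=\min_{0<t<1}\Big[\Delta q\,t+\hat c\int_t^1\frac{x-t}{x^2(1-qx)^2}\,dx\Big].
\end{aligned}\tag{21}
$$

The minimum is attained where $l(r)=l(q)-\Delta/\hat c$. The second expression comes from $D(r,q)=\int_r^q(\xi-r)\,l'(\xi)\,d\xi$, on substituting $r=tq$ and $\xi=xq$. It shows that $F$ is strictly increasing in $\Delta$ for fixed $q$, and strictly increasing in $q$ for a fixed product $\Delta q$.

Lemma 5.2 and $D(1-r,1-p)=D(r,p)$ give

$$
A_0(s)=u_{00}-F(\overline m(s),\Delta_0),\qquad A_1(s)=u_{00}-F(\overline m(-s),\Delta_1).
$$

The indifference point satisfies $\Delta_0\,\overline m(\tilde y)=\Delta_1\,\overline m(-\tilde y)$. Interchanging $\Delta_0$ and $\Delta_1$ reverses the signs of both $s^*$ and $\tilde y$, so we may assume that $\Delta_1>\Delta_0$.

The first monotonicity property of $F$ gives $A_0(0)>A_1(0)$. Since $\overline m(\tilde y)>\overline m(-\tilde y)$, the second gives $A_0(\tilde y)<A_1(\tilde y)$. Hence $0<s^*<\tilde y$, as claimed.

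Next, $l(r)=2(x+\sinh x)$ when $x=\operatorname{logit} r$. Therefore

$$
w(s):=l(\overline m(s))-l(\underline m(s))=4\delta+4\sinh\delta\,\cosh s,
$$

which is strictly increasing in $|s|$ because $\delta>0$. From (12) and (11),

$$
l(\tilde r^R)-l(\tilde r^l)=\frac{\Delta_0+\Delta_1}{\hat c}-w(\tilde y)
<\frac{\Delta_0+\Delta_1}{\hat c}-w(s^*)=l(\rho^R)-l(\rho^l).\tag{22}
$$

Finally, $\tilde\tau$ is the exit time of $Y$ from a bounded open interval containing $\tilde y$. Suppose that $Y_0$ lies in this interval and that $\tilde\tau$ is optimal. Under $P_0$, the process $Y$ is a Brownian motion with constant drift, so each endpoint has positive probability of being the exit point by time $1$. By equivalence on $\mathcal G_1$, the same is true under every measure in $\mathcal P_0$. Then (19) places both endpoints in one set $K_s$.

As $u_2<u^*$, the only $K_s$ with two elements is $K_{s^*}=\{b_0(s^*),b_1(s^*)\}$. This forces $(\tilde r^l,\tilde r^R)=(\rho^l,\rho^R)$, contrary to (22). ∎

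**Remark 5.4.** EJ's verification uses the fact that the value function decreases to the left of $\tilde y$ and increases to the right. In the setting of Theorem 3.2, the value on the continuation interval is $u^*+H_{s^*}$, which turns at $s^*$. The two points coincide under symmetry and differ in case (ii) above.

**Proof of Corollary 3.4.** By (20), the left side of the last equation in (11) is a strictly increasing function of $p$, and the right side is a strictly decreasing function of $q$. Neither function involves $\delta$. Thus $p$ and $q$ can only move in opposite directions. Since $\operatorname{logit} q-\operatorname{logit} p=2\delta$, raising $\delta$ lowers $p$ and raises $q$. By the second line of (11), it lowers $\rho^R$ and raises $\rho^l$. ∎
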